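# A SHORT PROOF OF THE FINITE ELEMENT ERROR ESTIMATE FOR A CONSTRAINED TOTAL VARIATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the error estimate $\frac{\alpha}{2}\|u-u_h\|_{L^2(\Omega)}^2\le ch^{1/2}$ of Bartels and Milicevic for bilaterally constrained total variation minimization with bounded data. The comparison function is the nodal interpolant of a rescaled mollification of the exact solution, so that neither truncation nor quasi-interpolation is needed. The argument applies to shape-regular triangulations of polyhedral Lipschitz domains and to fixed obstacles that belong to the finite element spaces. The obstacles may touch.

*Key words and phrases.* Total variation, obstacles, finite elements, error estimate.

## 1. Introduction

This note concerns the conforming discretization of the functional

$$E(u):=|Du|(\Omega)+\frac{\alpha}{2}\|u-g\|_{L^2(\Omega)}^2+I_K(u),$$

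where $g\in L^\infty(\Omega)$ and the indicator functional $I_K$ enforces the bounds $\chi\le u\le\psi$. The main discretization result of Bartels and Milicevic [4, Prop. 4.1] compares the minimizer $u$ with the minimizer $u_h$ among continuous, piecewise affine finite element functions. It states that

$$\frac{\alpha}{2}\|u-u_h\|_{L^2(\Omega)}^2\le ch^{1/2}, \tag{1}$$

provided that the obstacles belong to all of the finite element spaces and $\chi<\psi$ almost everywhere. To prove (1), one has to find a finite element function in $K$ which is close to $u$ and whose total variation is at most $|Du|(\Omega)+ch^{1/2}$.

For the unconstrained problem one mollifies $u$ on a scale $\varepsilon$, interpolates, and balances the errors $\varepsilon$ and $h/\varepsilon$. We take this strategy from Wang and Lucier [13], Bartels [2], and Bartels, Nochetto and Salgado [5]. The smoothing estimates in [5, Prop. 2.1] are obtained by dilating a star-shaped domain. The proof in [4] starts from such an unconstrained finite element approximation, quoted from [3, Lemma 10.1]. It truncates this function at the obstacles and then returns to the finite element space with the quasi-interpolation operator of Chen and Nochetto [6]. It requires that this operator preserves $K$ and that neither operation increases the total variation. For nonconstant obstacles these properties are not available in general, see Remark 4.6.

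Our aim is a self-contained proof of (1) that dispenses with both operations. Let $m=(\psi+\chi)/2$ and $r=(\psi-\chi)/2$, let $w$ be a mollification of $u$ on the scale $\varepsilon=h^{1/2}$, and let $\mathcal I_h$ denote nodal interpolation. Our comparison function is

$$v_h=\mathcal I_h\Big(m+\frac{r}{r+\varepsilon}\,(w-m)\Big).$$

The function in parentheses lies between the obstacles and, unlike a truncation, is smooth on every element. Hence $v_h$ is admissible, and the interpolation error is controlled by Taylor's formula.

The mollifier is the textbook one for Lipschitz domains, cf. [9, Sect. 5.3.3], and see [8] for quantitative results on a related operator. Restoring a pointwise bound by scaling is an idea used by Hintermüller and Rautenberg [11], see also [12, Prop. 2.3]. Their factor is constant and requires a bound that stays away from zero. The ingredient added here is that the pointwise factor $r/(r+\varepsilon)$ increases the total variation by at most $c\varepsilon$ even if $r$ has zeros. This follows from a short calibration argument of the kind familiar from minimal surfaces.

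The note is organized as follows. Section 2 lists the standard facts that we use, and Section 3 describes the minimization problem. The estimate (1) is proved in Section 4. In Section 5 we deduce the corresponding estimate for image segmentation.

## 2. Preliminaries

2.1. **Notation.** Throughout, $\Omega\subset\mathbb R^d$ is a bounded polyhedral Lipschitz domain. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $|\cdot|$ for the Euclidean norm of vectors and matrices. The space $BV(\Omega)$ consists of the integrable functions whose distributional gradient is a finite measure. For every $u\in BV(\Omega)$ there are $u_j\in C^\infty(\Omega)$ with

$$\|u_j-u\|_{L^1(\Omega)}\to0,\qquad \|\nabla u_j\|_{L^1(\Omega)}\to|Du|(\Omega), \tag{2}$$

cf. [1, Thm. 3.9].

2.2. **Finite element spaces.** Let $(\mathcal T_h)_{h>0}$ be a shape-regular family of conforming simplicial triangulations of $\Omega$, where $h$ is the largest element diameter. This includes the uniform families in [4]. The space of continuous, elementwise affine functions is $\mathcal S^1(\mathcal T_h)$, and $\mathcal I_h:C(\overline\Omega)\to\mathcal S^1(\mathcal T_h)$ is the nodal interpolation operator. For $T\in\mathcal T_h$ and $v\in C^2(T)$, Taylor's formula gives

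$$|v-\mathcal I_hv|+h|\nabla(v-\mathcal I_hv)|\le ch^2\max_T|D^2v|\quad\text{in }T, \tag{3}$$

cf. [7, Sect. 3.1].

## 3. Model problem

We fix $\alpha>0$, $g\in L^\infty(\Omega)$ and obstacles $\chi\le\psi$. As in [4], we assume that $\chi,\psi\in\mathcal S^1(\mathcal T_h)$ for all $h\le h_0$, and we consider only such $h$. With

$$m:=\frac{\psi+\chi}{2},\qquad r:=\frac{\psi-\chi}{2}\ge0,$$

the admissible set is

$$K=\{v\in L^2(\Omega):\ |v-m|\le r\ \text{a.e.}\}.$$

It is bounded in $L^\infty(\Omega)$. We let $L\ge1$ be a bound for $|\nabla\chi|$ and $|\nabla\psi|$, and we fix one triangulation $\mathcal T_*$ on whose elements both obstacles are affine.

By the direct method and strict convexity, $E$ has exactly one minimizer in $BV(\Omega)\cap L^2(\Omega)$ and exactly one in $\mathcal S^1(\mathcal T_h)$. The following standard inequality is [4, Lemma 3.3]. It can be proved without subdifferentials.

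**Lemma 3.1.** *If $u$ minimizes $E$, then $\frac\alpha2\|u-v\|^2\le E(v)-E(u)$ for all $v\in BV(\Omega)\cap K$.*

*Proof.* For $0<t<1$ we have

$$E(u)\le E\big((1-t)u+tv\big)\le(1-t)E(u)+tE(v)-\frac\alpha2t(1-t)\|u-v\|^2.$$

Subtract $E(u)$, divide by $t$ and let $t\to0$. □

## 4. Finite element discretization

We first approximate an arbitrary $u\in BV(\Omega)\cap K$. The generic constant $c$ may depend on $\Omega$, the obstacles, the shape regularity and an upper bound for $|Du|(\Omega)$, but not on $h$ or $\varepsilon$. The first lemma collects the usual properties of a mollification.

**Lemma 4.1** (Smoothing)**.** *For $h\le\varepsilon\le1$ there is $w\in C^\infty(\overline\Omega)$ such that $|w-m|\le r+\varepsilon$ and*

$$\|w-u\|_{L^1(\Omega)}\le c\varepsilon,\qquad\|\nabla w\|_{L^1(\Omega)}\le|Du|(\Omega)+c\varepsilon, \tag{4}$$

$$\sum_{T\in\mathcal T_h}|T|\max_T\big(|\nabla w|+\varepsilon|D^2w|\big)\le c. \tag{5}$$

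*Proof.* Since $\Omega$ is Lipschitz, there are finitely many open sets $U_i$ covering $\overline\Omega$ and open balls $Y_i$ such that

$$x+ty\in\Omega\quad\text{for all }x\in U_i\cap\Omega,\ y\in Y_i,\ 0\le t\le1.$$

After scaling $Y_i$ towards the origin we may assume that $|y|\le1/L$ on $Y_i$. Choose nonnegative $\eta_i\in C_c^\infty(U_i)$ with $\sum_i\eta_i=1$ on $\overline\Omega$, and nonnegative $\rho_i\in C_c^\infty(Y_i)$ with integral one. Extend $u$ by zero and set

$$w:=\sum_i\eta_iw_i,\qquad w_i(x):=\int_{Y_i}\rho_i(y)\,u(x+\varepsilon y)\,\mathrm dy.$$

For $x\in U_i\cap\Omega$ and $y\in Y_i$, the segment from $x$ to $x+\varepsilon y$ lies in $\Omega$. The obstacles vary by at most $\varepsilon$ along it, so that $\chi-\varepsilon\le w\le\psi+\varepsilon$. Integrating along these segments gives

$$\|w_i-u\|_{L^1(U_i\cap\Omega)}\le\varepsilon|Du|(\Omega),$$

first for smooth $u$ and then in general by (2). This implies the first estimate in (4).

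For $x\in U_i\cap\Omega$ the kernel is compactly supported in $\Omega$, whence

$$\nabla w_i(x)=\varepsilon^{-d}\int_\Omega\rho_i\Big(\frac{z-x}{\varepsilon}\Big)\,\mathrm dDu(z). \tag{6}$$

We have $\eta_i(x)\le\eta_i(z)+c\varepsilon$ wherever the integrand is nonzero. Fubini's theorem therefore yields

$$\int_\Omega\eta_i|\nabla w_i|\,\mathrm dx\le\int_\Omega(\eta_i+c\varepsilon)\,\mathrm d|Du|.$$

The second estimate in (4) follows by summation, because $\sum_i\nabla\eta_i=0$ in $\Omega$ and thus

$$\nabla w=\sum_i\eta_i\nabla w_i+\sum_i(w_i-u)\nabla\eta_i.$$

Finally, we use the product rule, the bound $|w_i|\le c$, and (6) together with its derivative. Since $h\le\varepsilon$, they show that for every $x\in T\in\mathcal T_h$

$$\max_T\big(|\nabla w|+\varepsilon|D^2w|\big)\le c+c\varepsilon^{-d}|Du|\big(\Omega\cap B_{2\varepsilon}(x)\big).$$

Integration over $x\in\Omega$ and Fubini's theorem give (5). □

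The second lemma restores the constraint.

**Lemma 4.2** (Rescaling)**.** *Let $\varepsilon>0$ and $w\in C^2(\overline\Omega)$ with $|w-m|\le r+\varepsilon$. Then the Lipschitz function*

$$v:=m+\frac{r}{r+\varepsilon}(w-m)$$

*belongs to $K$ and satisfies $|v-w|\le\varepsilon$ as well as*

$$\|\nabla v\|_{L^1(\Omega)}\le\|\nabla w\|_{L^1(\Omega)}+c\varepsilon, \tag{7}$$

$$|D^2v|\le|D^2w|+c\varepsilon^{-1}(1+|\nabla w|)\quad\text{in every }T\in\mathcal T_h. \tag{8}$$

*Proof.* The function $\theta:=(w-m)/(r+\varepsilon)$ has values in $[-1,1]$, and

$$w=m+(r+\varepsilon)\theta,\qquad v=m+r\theta.$$

Hence $v\in K$ and $|v-w|\le\varepsilon$.

Consider a simplex $S$ on which $m$ and $r$ are affine. There $a(t):=\nabla m+t\nabla r$ depends only on $t\in\mathbb R$. With $b:=\nabla r\otimes\nabla\theta+\nabla\theta\otimes\nabla r$ we have

$$\nabla w=a(\theta)+(r+\varepsilon)\nabla\theta,\qquad D^2w=b+(r+\varepsilon)D^2\theta.$$

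The same formulas hold for $v$ with $r$ in place of $r+\varepsilon$. Setting $\lambda:=\varepsilon/(r+\varepsilon)\in(0,1]$, we obtain the convex combinations

$$\nabla v=(1-\lambda)\nabla w+\lambda a(\theta),\qquad D^2v=(1-\lambda)D^2w+\lambda b. \tag{9}$$

Since $|b|\le2L|\nabla\theta|\le2L\varepsilon^{-1}(|\nabla w|+L)$, the choice $S=T\in\mathcal T_h$ proves (8).

To prove (7), let $n(t):=a(t)/|a(t)|$, with $n(t):=0$ if $a(t)=0$, and let $N(t):=\int_0^tn(s)\,\mathrm ds$. By (9) and $|n|\le1$, almost everywhere in $S$ we have

$$\begin{aligned}
|\nabla v|-|\nabla w|&\le\lambda\big(|a(\theta)|-|\nabla w|\big)\le\lambda\,n(\theta)\cdot\big(a(\theta)-\nabla w\big)\\
&=-\varepsilon\,n(\theta)\cdot\nabla\theta=-\varepsilon\operatorname{div}N(\theta).
\end{aligned}$$

The last step is the chain rule. It applies because $n$ has at most one point of discontinuity $t_0$, and both sides vanish almost everywhere on $\{\theta=t_0\}$, cf. [10, Thm. 7.8]. As $N(\theta)$ is Lipschitz on $S$ and $|N(\theta)|\le1$, the divergence theorem gives

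$$\int_S|\nabla v|\,\mathrm dx\le\int_S|\nabla w|\,\mathrm dx+\varepsilon\,\mathcal H^{d-1}(\partial S).$$

Summing over the elements $S$ of the fixed triangulation $\mathcal T_*$ proves (7). □

It remains to interpolate.

**Proposition 4.3** (Admissible approximation)**.** *For every $u\in BV(\Omega)\cap K$ there is $v_h\in\mathcal S^1(\mathcal T_h)\cap K$ with*

$$\|v_h-u\|_{L^1(\Omega)}\le ch^{1/2},\qquad\|\nabla v_h\|_{L^1(\Omega)}\le|Du|(\Omega)+ch^{1/2}.$$

*Proof.* If $h>1$, take $v_h=m$. Otherwise let $\varepsilon=h^{1/2}$, take $w$ and $v$ from the two lemmas, and set $v_h:=\mathcal I_hv$. Nodal interpolation preserves order and reproduces $\chi$ and $\psi$, so $v_h\in K$. By (3), (8) and (5),

$$\|v-v_h\|_{W^{1,1}(\Omega)}\le ch\sum_{T\in\mathcal T_h}|T|\max_T|D^2v|\le ch\varepsilon^{-1}=ch^{1/2}.$$

Both estimates now follow from (4), (7) and $|v-w|\le\varepsilon$. □

**Theorem 4.4** (Error estimate)**.** *Under the assumptions of Sections 2 and 3, the minimizers $u\in BV(\Omega)\cap L^2(\Omega)$ and $u_h\in\mathcal S^1(\mathcal T_h)$ of $E$ satisfy*

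$$\frac\alpha2\|u-u_h\|^2\le E(u_h)-E(u)\le ch^{1/2}$$

*for all $h\le h_0$. The constant depends only on $\Omega$, $\chi$, $\psi$, $\alpha$, $\|g\|_{L^\infty(\Omega)}$ and the shape regularity.*

*Proof.* The first inequality is Lemma 3.1. For the second, note that $|Du|(\Omega)\le E(m)$ is bounded in terms of the data. With $v_h$ from Proposition 4.3 we obtain

$$\begin{aligned}
E(u_h)-E(u)&\le E(v_h)-E(u)\\
&\le\|\nabla v_h\|_{L^1(\Omega)}-|Du|(\Omega)+\frac\alpha2\|v_h-u\|_{L^1(\Omega)}\|v_h+u-2g\|_{L^\infty(\Omega)}\\
&\le ch^{1/2},
\end{aligned}$$

since $u$ and $v_h$ belong to $K$. □

**Remark 4.5.** *(i) For constant obstacles the function $w$ already lies in $K$. Lemma 4.2 can then be omitted, and one takes $v_h=\mathcal I_hw$.*

*(ii) If $\min r>0$, then $\lambda\le c\varepsilon$ and (7) is immediate from (9) and (4). The divergence theorem is needed only for obstacles that touch. The assumption $\chi<\psi$ a.e. in [4] permits this at nodes and along edges and faces.*

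**Remark 4.6.** *The proof in [4] uses that truncation at the obstacles does not increase the total variation, and that the operator of [6] maps $K$ into $K$. Both properties can fail for nonconstant obstacles. Let $\Omega=(0,1)^d$ and $\psi\equiv2$. For $\chi=x_1$ and $0<\varepsilon<1$, truncation turns $(1-\varepsilon)x_1$ into $x_1$ and raises the total variation from $1-\varepsilon$ to $1$. For $\chi=-|x_1-1/2|$, the mean of $\chi$ over a ball centered at an interior node on the kink is smaller than the value of $\chi$ at that node. The proof above uses neither property.*

## 5. Application to piecewise constant segmentation

Proposition 4.3 does not use minimality of $u$. It therefore applies equally to the segmentation functional

$$E^{seg}(u):=|Du|(\Omega)+\alpha\int_\Omega fu\,\mathrm dx+I_K(u),\qquad f\in L^\infty(\Omega).$$

For $\chi\equiv0$ and $\psi\equiv1$ the following statement is [4, Lemma 6.1].

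**Corollary 5.1.** *Under the assumptions of Sections 2 and 3, any minimizers $u\in BV(\Omega)$ and $u_h\in\mathcal S^1(\mathcal T_h)$ of $E^{seg}$ satisfy $0\le E^{seg}(u_h)-E^{seg}(u)\le ch^{1/2}$, with $c$ independent of $h$.*

*Proof.* With $v_h$ from Proposition 4.3 we have

$$E^{seg}(u)\le E^{seg}(u_h)\le E^{seg}(v_h)\le E^{seg}(u)+c\big(1+\alpha\|f\|_{L^\infty(\Omega)}\big)h^{1/2}.\qquad\square$$

## References

[1] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, New York, 2000.

[2] S. Bartels, *Total Variation Minimization with Finite Elements: Convergence and Iterative Solution*, SIAM J. Numer. Anal., Vol. 50, 2012, pp. 1162-1180.

[3] S. Bartels, *Numerical Methods for Nonlinear Partial Differential Equations*, Springer, 2015.

[4] S. Bartels, M. Milicevic, *Iterative Solution of a Constrained Total Variation Regularized Model Problem*, preprint, version of May 23, 2016.

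[5] S. Bartels, R. H. Nochetto, A. J. Salgado, *Discrete Total Variation Flows without Regularization*, SIAM J. Numer. Anal., Vol. 52, 2014, pp. 363-385. Numbering as in arXiv:1212.1137.

[6] Z. Chen, R. H. Nochetto, *Residual Type A Posteriori Error Estimates for Elliptic Obstacle Problems*, Numer. Math., Vol. 84, 2000, pp. 527-548.

[7] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978.

[8] A. Ern, J.-L. Guermond, *Mollification in Strongly Lipschitz Domains with Application to Continuous and Discrete De Rham Complexes*, Comput. Methods Appl. Math., Vol. 16, 2016, pp. 51-75.

[9] L. C. Evans, *Partial Differential Equations*, 2nd ed., American Mathematical Society, Providence, 2010.

[10] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[11] M. Hintermüller, C. N. Rautenberg, *On the Density of Classes of Closed Convex Sets with Pointwise Constraints in Sobolev Spaces*, J. Math. Anal. Appl., Vol. 426, 2015, pp. 585-593.

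[12] J.-L. Menaldi, C. N. Rautenberg, *On Some Quasi-Variational Inequalities and Other Problems with Moving Sets*, arXiv:2106.13665, 2021.

[13] J. Wang, B. J. Lucier, *Error Bounds for Finite-Difference Methods for Rudin-Osher-Fatemi Image Smoothing*, SIAM J. Numer. Anal., Vol. 49, 2011, pp. 845-868.
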